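\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tg}{\tilde g}
\newcommand{\tH}{\tilde H}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\viol}{viol}

\begin{document}

\title{Dual Consensus Methods for Globally-Coupled Constraints Converge Linearly on Almost Every Problem: A Sharp Smoothed Analysis}
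\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article studies the algorithms DUCA and Pro-DUCA of Liu, Wu, Wang and Lu for nonsmooth convex problems with coupled nonlinear inequalities and affine equalities. Their averaged iterates are known to have $O(1/k)$ objective and feasibility errors. With the algorithms unchanged, and with no smoothness, strong convexity, polyhedrality or error bound assumed, the last iterate is shown to converge linearly for almost every choice of linear cost terms and right-hand sides. When these data are drawn uniformly from a small ball of radius $\delta$, the time constant of the linear rate exceeds $t$ with probability $O(\delta^{-2}/t)$. The expected errors are $O(\delta^{-2}k^{-3/2})$ at the last iterate and $O(\delta^{-2}k^{-2}\log k)$ at a tail average, with constants polynomial in the dimension. The probability bound and the last-iterate bound are both attained. On every problem, including the exceptional ones, the tail average has $o(1/k)$ errors, and there the exponent cannot be raised.
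\end{abstract}

\section{Introduction}

In resource allocation, power dispatch and cooperative control, agents with private costs must meet shared constraints while talking only to their neighbors. This article concerns the convex, nonsmooth form of this task, known as distributed optimization with coupled constraints.

Many algorithms for it seek consensus on the Lagrange multiplier \cite{AyH19,FNN20,FaP23,WWL23,GoZ23}. Liu, Wu, Wang and Lu \cite{LWWL25} gathered a large family of them into the unified dual consensus algorithm (DUCA) and its proximal variant (Pro-DUCA). Their main theorems give $O(1/k)$ objective and feasibility errors at the average of the first $k$ iterates.

Other work on such problems is of two kinds. Results for general convex data remain of order $1/k$, or $o(1/k)$ at best \cite{QiL25,XiX26,RLZ26,NNT26}. Results with linear rates assume strong convexity, polyhedral structure or metric subregularity \cite{LiS22,GoZ23,YuX26}. Neither kind says how often a general convex problem is in fact slow.

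We answer this question for the whole DUCA family. We fix arbitrary convex data, vary only the linear cost terms and the right-hand sides, and measure the set of variations on which the algorithms can stall. The contributions are the following.
\begin{enumerate}
\item Outside a null set, the \emph{last iterate} converges \emph{linearly} (Corollary~\ref{cor:ae}). One null set serves all networks, admissible parameters and starting points.
\item For variations uniform in a small ball of radius $\delta$, the last iterate reaches accuracy $\epsilon$ in $O(\delta^{-2}\gamma^{-1}\log(1/\epsilon))$ iterations with probability $1-\gamma$. Its expected error is $O(k^{-3/2})$, and that of a tail average is $O(k^{-2}\log k)$ (Theorem~\ref{thm:main}). The ball can be centered at any problem covered by the analysis of DUCA in \cite{LWWL25}.
\item The probability estimate behind this count and the rate $k^{-3/2}$ are sharp, including their factor $\delta^{-2}$ (Proposition~\ref{prop:sharp}).
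\item On every problem, the tail average has $o(1/k)$ errors (Theorem~\ref{thm:every}). No averaging rule has a larger exponent on all problems (Proposition~\ref{prop:slow}), so an exceptional set is unavoidable.
\end{enumerate}

Section~\ref{sec:problem} sets up the family of problems, and Section~\ref{sec:alg} recalls the algorithms. Section~\ref{sec:related} discusses earlier work. The convergence results are in Section~\ref{sec:conv} and the matching examples in Section~\ref{sec:examples}. Section~\ref{sec:conclusion} concludes, and the appendix holds the longer proofs.

\emph{Notation and Definition:} $\norm{\cdot}$ is the Euclidean or spectral norm, $B(w,r)$ is a closed ball, and $|\cdot|$ applied to a set is Lebesgue measure. For $M\succeq0$ we write $\ip{a}{b}_M=a^TMb$, with seminorm $\norm{\cdot}_M$ and distance $\dist_M$. The pseudo-inverse is $M^\dag$, and $\lambda_i(M)$ is the $i$th largest eigenvalue. $\mathcal P_X$ and $\mathcal N_X$ are the projection onto and the normal cone of $X$. For a sequence, $\Delta a^k:=a^k-a^{k-1}$.

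\section{Problem and Motivation}\label{sec:problem}

Agent $i\in\{1,\ldots,N\}$, $N\ge2$, holds a set $X_i\subseteq\R^{d_i}$, a cost $f_i$, and a constraint map $\tg_i=(g_i,h_i):\R^{d_i}\to\R^m\times\R^p$. Put $d=\sum_id_i$, $X=\prod_iX_i$, $C=\R^m_+\times\{0_p\}$ and $K=\R^m_+\times\R^p$. For $w=(c,b)$, consider
\begin{equation}
\underset{x\in X}{\text{minimize}}\quad f_w(x):=\sum_if_i(x_i)-\ip{c}{x}\qquad
\text{subject to}\quad G_w(x):=\sum_i\tg_i(x_i)+b\in-C. \tag{$\mathcal{CC}_w$}\label{prob}
\end{equation}
The problem of \cite{LWWL25} is the case $w=0$. Every \eqref{prob} has the same form, with agent $i$ holding $f_i-\ip{c_i}{\cdot}$ and $\tg_i+b/N$. With $f_w^\star$ the optimal value, the two errors studied in \cite{LWWL25} are combined into
\[
\err(x):=\max\{|f_w(x)-f_w^\star|,\ \viol(x)\},\qquad \viol(x):=\norm{\mathcal P_K[G_w(x)]}.
\]

\begin{assumption}\label{asp:convex}
Each $X_i$ is closed and convex, $f_i$ and the entries of $g_i$ are real-valued convex functions on $\R^{d_i}$, and $h_i$ is affine. The problem with $w=0$ has an optimal solution.
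\end{assumption}

\begin{assumption}[Slater's condition]\label{asp:slater}
Some $\tilde x\in\operatorname{relint}X$ has $\sum_ig_i(\tilde x_i)<0$ and $\sum_ih_i(\tilde x_i)=0$.
\end{assumption}

These are the assumptions of \cite{LWWL25}. We have made explicit the closedness and the convexity on $\R^{d_i}$ on which its subproblems and its subdifferential calculus rely.

Problem \eqref{prob} is infeasible unless $b$ lies in
$U:=\R^m\times\operatorname{span}\{\sum_ih_i(x_i):x\in X\}$.
We therefore let $w$ range over $\R^d\times U$, whose dimension is denoted by $\nu\le d+m+p$. Let $\Pi$ be the orthogonal projection onto $U$. For $x\in X$ we have $G_w(x)\in U$, so the Lagrangian
\[
\cL_w(x,y):=f_w(x)+\ip{y}{G_w(x)}
\]
depends on $y$ only through $\Pi y$. Let $S(w)$ be the set of saddle points of $\cL_w$ on $X\times(K\cap U)$, that is, of optimal solution--multiplier pairs.

We use the following standard facts \cite[Ch.~12]{RoW98}, \cite[Chs.~21, 23]{BaC17}.
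\begin{enumerate}
\item[(F1)] $S$ is maximal monotone, being the inverse of the saddle subdifferential of $\cL_0$. Its graph is closed, and $\dom S^{-1}=X\times(K\cap U)$.
\item[(F2)] The closure of $\dom S$ is convex. On its interior, $S$ is nonempty and locally bounded. At its boundary points, $S$ is empty or unbounded.
\item[(F3)] For maximal monotone $\mathcal T$ and $t>0$, the resolvent $(I+t\mathcal T)^{-1}$ is defined everywhere and nonexpansive. For $\zeta\in\dom\mathcal T$, the point $(I+t\mathcal T)^{-1}\zeta$ is continuous in $t$ and tends to $\zeta$ as $t\downarrow0$.
\end{enumerate}

Our quantitative results hold on any ball where $S$ is nonempty and bounded. The next proposition provides one around the given problem.

\begin{proposition}\label{prop:ball}
Let Assumptions~\ref{asp:convex} and \ref{asp:slater} hold. If the optimal set for $w=0$ is bounded, and in particular if $X$ is compact, then $S$ is nonempty and bounded on a ball centered at $0$.
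\end{proposition}
\begin{proof}
See Appendix~\ref{app:ball}.
\end{proof}

A faster rate requires a different output from the one in \cite{LWWL25}. For equality constraints, $k$ times the violation of the full average is the norm of a fixed linear image of the total dual displacement \cite[Sec.~V]{LWWL25}. That violation is thus typically of exact order $1/k$, however fast the iterates converge. We study the last iterate $x^k$ and the tail average
\[
\bar x^k:=\frac1{k-\lfloor k/2\rfloor}\sum_{l=\lfloor k/2\rfloor+1}^kx^l .
\]

\section{The Algorithms and Their Saddle-Point Form}\label{sec:alg}

In this section $w$ is fixed. We drop it from $f_w$, $G_w$ and $\cL_w$, and write $\tg(x)$ for the stack of the vectors $\tg_i(x_i)+b/N$.

\subsection{Review of DUCA and Pro-DUCA}

The parameters are $\rho>0$, $\alpha\ge0$, and the matrices $A=P_A\otimes I_{m+p}$, $H=P_H\otimes I_{m+p}$, $\tH=P_{\tH}\otimes I_{m+p}$ and $D=A+\rho H$. They are subject to the conditions of \cite{LWWL25}.

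\begin{assumption}\label{asp:alg}
$P_A\succeq0$ and $P_H\succeq P_{\tH}\succeq0$ are symmetric, $P_H$ and $P_{\tH}$ have null space $\operatorname{span}(\one)$, and $D$ is diagonal and positive definite. If $\alpha=0$, then $X$ is compact.
\end{assumption}

Let $V:=\operatorname{range}\tH=\{\bv:\sum_iv_i=0\}$. From $x^0\in\R^d$, $\by^0\in K^N$ and $\bv^0\in V$, the iteration is
\begin{align}
x^{k+1}&\in\arg\min_{x\in X}\Big\{f(x)+\tfrac12\norm{\mathcal P_{K^N}[A\by^k-\bv^k+\tg(x)]}_{D^{-1}}^2+\tfrac\alpha2\norm{x-x^k}^2\Big\},\label{eq:x}\\
\by^{k+1}&=D^{-1}\mathcal P_{K^N}[A\by^k-\bv^k+\tg(x^{k+1})],\label{eq:y}\\
\bv^{k+1}&=\bv^k+\rho\tH\by^{k+1}.\label{eq:v}
\end{align}
It is DUCA when $\alpha=0$ and Pro-DUCA when $\alpha>0$. Any minimizer may be taken in \eqref{eq:x}. Distributed implementations are given in \cite[Sec.~III]{LWWL25}.

\subsection{Saddle-Point Form}

Write $\pi=(x,\bv)$, $s=(\pi,\by)$ and $M=\operatorname{diag}(\alpha I,\tH^\dag/\rho,A)$. The subscript $M$ on a $\pi$-vector refers to the first two blocks. For $\pi\in X\times V$ and $\by\in K^N$, define
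\[
\Psi(\pi,\by):=f(x)+\ip{\by}{\tg(x)-\bv}-\tfrac\rho2\norm{\by}^2_{H-\tH},\qquad \Psi^k:=\Psi(\pi^k,\by^k).
\]
Note that $\Psi(\pi,\one\otimes\eta)=\cL(x,\eta)$. The local slack variables are
$\bsig^k:=D\by^k-(A\by^{k-1}-\bv^{k-1}+\tg(x^k))$.

\begin{proposition}\label{prop:saddle}
Under Assumptions~\ref{asp:convex} and \ref{asp:alg}, for $k\ge1$ we have $\bsig^k\in C^N$, $\ip{\bsig^k}{\by^k}=0$, and
\begin{gather}
\be^k:=\tg(x^k)+\bsig^k-\bv^k=A\Delta\by^k+\rho(H-\tH)\by^k,\label{eq:e}\\
0\in\partial f(x^k)+\Xi_k^T\by^k+\alpha\Delta x^k+\mathcal N_X(x^k),\label{eq:opt}
\end{gather}
where the rows of $\Xi_k$ are subgradients of the entries of $\tg$ at $x^k$. Moreover, for all $\pi\in X\times V$ and $\by\in K^N$,
\begin{equation}\label{eq:saddle}
\Psi(\pi,\by^k)\ge\Psi^k-\ip{\Delta\pi^k}{\pi-\pi^k}_M,\qquad
\Psi(\pi^k,\by)\le\Psi^k+\ip{\Delta\by^k}{\by-\by^k}_A .
\end{equation}
\end{proposition}
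\begin{proof}
See Appendix~\ref{app:saddle}.
\end{proof}

So the iteration is a proximal point method for $\Psi$ in the seminorm of $M$. This viewpoint is familiar for primal-dual methods, and it underlies the design of DPMM \cite{GoZ23}.

\section{Connections to the Existing Works}\label{sec:related}

\subsection{Methods for Coupled Constraints}

According to \cite[Sec.~IV]{LWWL25}, the iteration \eqref{eq:x}--\eqref{eq:v} includes Tracking-ADMM \cite{FNN20}, Augmented Lagrangian Tracking \cite{FaP23}, special cases of IPLUX \cite{WWL23} and DPMM \cite{GoZ23}, and dual versions of several consensus methods. Our results apply to all these instances.

For general convex data, ergodic $O(1/k)$ rates appear in \cite{AyH19,WWL23,LWWL25,XiX26}. Non-ergodic $O(k^{-1/2})$ rates for coupled equalities appear in \cite{QiL25}, in line with the theory of splitting methods \cite{DaY16}. Rates of the form $o(1/k)$ are obtained for an optimality residual of DPMM \cite{GoZ23}, for an inexact method with nonlinear coupling \cite{RLZ26}, and for accelerated fixed-point methods over networks \cite{NNT26}. Theorem~\ref{thm:every} belongs to this group and uses standard arguments of the kind in \cite{DaY16}.

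The linear rates closest to ours are those for DPMM \cite{GoZ23} and for Augmented Lagrangian Tracking \cite{YuX26}. They rest on regularity hypotheses, which are verified for structured classes such as strongly convex plus polyhedral data. Theorem~\ref{thm:main} has no such hypothesis, and it bounds the distribution of the rate.

\subsection{Generic and Smoothed Analysis}

The proximal point method converges linearly when the inverse operator is Lipschitz at the origin \cite{Roc76}. A maximal monotone map is differentiable almost everywhere in the interior of its domain \cite{Mig76}. Together these classical results give almost-everywhere linear convergence of the centralized method, without any bound on the rate. Corollary~\ref{cor:ae} is the counterpart for DUCA, whose fixed points need not be isolated even for generic data. Generic regularity of semialgebraic convex programs is studied in \cite{BDL11}.

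The model of a fixed problem with a small random perturbation is due to Spielman and Teng \cite{SpT04}. For first-order methods, polynomial high-probability bounds are known for perturbed matrix games \cite{AnS24} and random linear programs \cite{Xio25}. Both settings are polyhedral.

Our volume estimate uses Minty's parametrization of a monotone graph, in the spirit of \cite{AlA99}, and the maximal inequality of \cite{StS83}. To our knowledge, the quantitative bounds for general convex data are new, as is the description of stalling in Lemmas~\ref{lem:stall} and \ref{lem:geometry} that makes them sharp.

\section{Convergence Analysis}\label{sec:conv}

Assumptions~\ref{asp:convex}--\ref{asp:alg} hold throughout this section. Let $S(w)\ne\emptyset$, and define
\[
\cF:=\{(x,\bv,\one\otimes y):\ y\in K,\ (x,\Pi y)\in S(w),\ \bv\in V,\ \bv-\tg(x)\in C^N\}.
\]
Fix $z^\star=(x^\star,y^\star)\in S(w)$. With $\bv^\star=\tg(x^\star)-\one\otimes G(x^\star)/N$, the point $s^\star=(x^\star,\bv^\star,\one\otimes y^\star)$ lies in $\cF$. Choose constants
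\[
L\ge\max\{1,\norm{z^\star}\},\qquad R\ge\norm{s^0-s^\star}_M,\qquad R_1:=R+(3L+1)\sqrt{N\norm{P_A}} .
\]
Let $X_0=X$ if $\alpha=0$, and $X_0=\{x\in X:\norm x\le L+R+R/\sqrt\alpha\}$ otherwise. This set is compact. Let $\ell_{ij}$ bound the norms of the subgradients of the $j$th entry of $\tg_i$ on $X_0$, and choose
\[
\chi\ge\max\Big\{N,\ \alpha,\ \norm{P_A},\ \rho\norm{P_H},\ \frac1{\rho\lambda_{N-1}(P_{\tH})},\ \max_i\Big(\sum_j\ell_{ij}^2\Big)^{1/2}\Big\}.
\]
We write $a\lesssim a'$ if $a\le\chi^{O(1)}a'$, where the exponent is an absolute constant. Since $\chi\ge2$, this also absorbs numerical factors. Progress is measured by the step length
\[
r_k:=\norm{s^k-s^{k-1}}_M .
\]

\begin{lemma}\label{lem:basic}
For all $k,l\ge1$ and $s\in\cF$,
\begin{gather}
\Psi^k-\Psi^l\le\ip{\Delta\pi^k}{\pi^l-\pi^k}_M+\ip{\Delta\by^l}{\by^k-\by^l}_A,\label{eq:two}\\
\norm{s^k-s^l}_M^2+\norm{\Delta s^k-\Delta s^l}_M^2\le\norm{s^{k-1}-s^{l-1}}_M^2,\label{eq:firm}\\
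\norm{s^k-s}_M^2+r_k^2\le\norm{s^{k-1}-s}_M^2,\label{eq:fejer}\\
\err(x^k)\le R_1r_k,\qquad \err(\bar x^k)\le\frac{2R_1}k\norm{s^k-s^{\lfloor k/2\rfloor}}_M.\label{eq:err}
\end{gather}
In particular, $r_k$ is nonincreasing, $\sum_kr_k^2\le R^2$, and $x^k\in X_0$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:basic}.
\end{proof}

Each iterate yields an exact solution of a nearby problem in the family. Let $\hat y^k\in K$ be the entrywise \emph{minimum} of $y_1^k,\ldots,y_N^k$, a choice that preserves complementary slackness. Put
\[
\tilde\by^k:=\by^k-\one\otimes\hat y^k,\qquad z^k:=(x^k,\Pi\hat y^k).
\]

\begin{lemma}\label{lem:recover}
The sequence $\{z^k\}$ is bounded, and the following hold for $l>k\ge1$.
\begin{enumerate}
\item $\norm{\tilde\by^k}+\norm{\be^k}\lesssim r_k$, and $z^k\in S(w^k)$ for some $w^k$ with $\norm{w^k-w}\lesssim r_k$.
\item $\dist_M(s^k,\cF)\lesssim\norm{z^k-z}+r_k$ for every $z=(x,y)\in S(w)$ with $x\in X_0$.
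\item $\norm{\by^l-\by^k}_A\lesssim\norm{\Pi\hat y^l-\Pi\hat y^k}+r_k$.
\item $\norm{\pi^l-\pi^k}_M^2\lesssim(l-k)\,r_k\big(\max_{k\le j\le l}\norm{x^j-x^k}+r_k\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:recover}.
\end{proof}

\subsection{Rates on Every Problem}

\begin{theorem}\label{thm:every}
If $S(w)\neq\emptyset$, and in particular if $w=0$, then $\err(\bar x^k)\le4RR_1/k$ for all $k\ge1$, and $\err(\bar x^k)=o(1/k)$.
\end{theorem}
\begin{proof}
For $j\le k$, \eqref{eq:fejer} gives $\norm{s^k-s^j}_M\le2\dist_M(s^j,\cF)\le2R$. By \eqref{eq:err}, it remains to show that the nonincreasing sequence $\dist_M(s^j,\cF)$ tends to zero. Let $z$ be a cluster point of $\{z^k\}$. Its first component lies in $X_0$. Since $r_k\to0$ and $S$ has a closed graph, part~1 of Lemma~\ref{lem:recover} gives $z\in S(w)$. Part~2 completes the proof.
\end{proof}

\subsection{Rates on Almost Every Problem}

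For an integer $q\ge1$, say that the run \emph{$q$-stalls} at time $t\ge1$ if
\[
r_{t+2q^2}^2\ge\tfrac{15}{16}\,r_t^2>0 .
\]
A run that never $q$-stalls converges linearly with time constant $O(q^2)$. The next lemma shows that a stalled run either drifts far, or moves in its primal and dual variables at the same time.

\begin{lemma}\label{lem:stall}
If $q\ge7$ and the run $q$-stalls at time $t$, then at least one of the following holds.
\begin{enumerate}
\item[(i)] $\norm{s^{t+q^2}-s^t}_M\ge q^2r_t/5$.
\item[(ii)] For some $k\ge t$, both $\norm{\pi^{k+q}-\pi^k}_M$ and $\norm{\by^{k+q}-\by^k}_A$ exceed $qr_t/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:stall}.
\end{proof}

In the first case, $S$ stretches a ball around $w$ by a factor of order $q^2$ in one direction. In the second, it stretches the ball by a factor of order $q$ in each of two directions.

\begin{lemma}\label{lem:geometry}
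There is $\Gamma=\chi^{O(1)}\ge7$ with the following property. If $q\ge\Gamma$ and the run $q$-stalls, then for some $r\in(0,\Gamma R/q]$ at least one of the following holds.
\begin{enumerate}
\item[(a)] $S(B(w,r))$ contains two points at distance at least $q^2r/\Gamma$.
\item[(b)] The orthogonal projection of $S(B(w,r))$ onto some two-dimensional plane contains a square of side $qr/\Gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:geometry}.
\end{proof}

Both alternatives multiply volume by order $q^2$. A bounded monotone map can do this only on a small set, even when all radii are considered together.

\begin{lemma}\label{lem:volume}
Let $S$ be nonempty, with values of norm at most $L$, on $B(w_0,2\delta)$. Let $J\ge2$ be an integer and $\Lambda\ge\Lambda_0:=8\nu^2L/\delta$. Consider the $w\in B(w_0,\delta)$ for which, for some $r\in(0,\delta]$, the set $S(B(w,r))$ contains $J$ points with pairwise distances at least $\Lambda r$. These $w$ lie in a Borel set of measure at most
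\[
\frac{C_0\,\nu\,\Lambda_0}{J\Lambda}\,|B(w_0,\delta)|,
\]
where $C_0\ge1$ is an absolute constant.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:volume}.
\end{proof}

We can now state the main result. If $S$ is bounded on a ball and the starting points are bounded, then $R$ and $\chi$ can be chosen uniformly over that ball.

\begin{theorem}[objective and feasibility errors]\label{thm:main}
Let $S$ be nonempty, with values of norm at most $L$, on $B(w_0,2\delta)$, and let $w$ be uniform on $B(w_0,\delta)$. There are a constant
\[
\Theta\le\chi^{O(1)}\,\nu^5\Big(1+\frac{L+R}\delta\Big)^2
\]
and a Borel function $T(w)$, determined by $S,w_0,\delta,L,R,\chi$ alone, such that
\begin{equation}\label{eq:tail}
\mathbb P(T>t)\le\Theta/t\qquad\text{for all }t>0,
\end{equation}
and every run of DUCA or Pro-DUCA on \eqref{prob} that obeys the bounds $R$ and $\chi$ satisfies
\begin{equation}\label{eq:linear}
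\err(x^k)\le\frac{2RR_1}{\sqrt k}\,e^{-k/T}\qquad\text{for all }k\ge1 .
\end{equation}
Moreover, for any measurable choice of such runs and all $k\ge1$,
\begin{equation}\label{eq:mean}
\mathbb E\,\err(x^k)\le\frac{2RR_1\Theta}{k^{3/2}},\qquad
\mathbb E\,\err(\bar x^k)\le\frac{4RR_1\Theta\,(2+\ln k)}{k^2}.
\end{equation}
\end{theorem}
\begin{proof}
Put $q_0=\Gamma(1+\Lambda_0+R/\delta)$. For an integer $q\ge q_0$, let $\cZ_q$ be the union of the two sets given by Lemma~\ref{lem:volume} for
\[
(J,\Lambda)=(2,\ q^2/\Gamma)\qquad\text{and}\qquad(J,\Lambda)=\big((\lfloor q/(\Gamma\Lambda_0)\rfloor+1)^2,\ \Lambda_0\big).
\]
If a run $q$-stalls, the radius in Lemma~\ref{lem:geometry} is at most $\delta$. Alternative (a) places $w$ in the first set. Alternative (b) places it in the second, by lifting a grid of spacing $\Lambda_0r$ from the square. So no run $q$-stalls when $w\notin\cZ_q$, and
\[
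\mathbb P(\cZ_q)\le C_0\nu\,\frac{\Gamma\Lambda_0+\Gamma^2\Lambda_0^2}{q^2}\le\frac{2C_0\nu q_0^2}{q^2}.
\]
For $1\le q<q_0$, let $\cZ_q$ be the whole ball; the last bound still holds. Let $q(w)$ be the least $q$ with $w\notin\cZ_q$, or $\infty$ if there is none. Then $\mathbb P(q(w)>u)\le8C_0\nu q_0^2/u^2$ for all $u>0$. This is \eqref{eq:tail} with $T=128\,q(w)^2$ and $\Theta=1024\,C_0\nu q_0^2$.

By Lemma~\ref{lem:basic}, $r_{\lceil k/2\rceil}\le R\sqrt{2/k}$. Every further $T/64$ steps multiply $r_k$ by at most $(15/16)^{1/2}\le e^{-1/32}$. Hence
\begin{equation}\label{eq:rk}
r_k\le2Rk^{-1/2}e^{-k/T},
\end{equation}
and \eqref{eq:err} gives \eqref{eq:linear}. The first bound in \eqref{eq:mean} follows from
\[
\mathbb E\,e^{-k/T}=\int_0^\infty e^{-u}\,\mathbb P(k/T<u)\,du\le\Theta/k .
\]
For the second, \eqref{eq:fejer} and \eqref{eq:rk} give $\norm{s^k-s^{\lfloor k/2\rfloor}}_M\le2R\min\{1,\sqrt k\,e^{-k/(2T)}\}$. The minimum has expectation
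\[
\int_0^\infty e^{-u}\,\mathbb P\Big(\frac k{2T}<u+\frac{\ln k}2\Big)\,du\le\frac{\Theta(2+\ln k)}k,
\]
and \eqref{eq:err} applies again.
\end{proof}

\begin{corollary}\label{cor:ae}
There is a Lebesgue-null set $\cZ\subset\R^d\times U$, depending only on the problem data, such that the following holds for every $w\in\dom S\setminus\cZ$. Problem \eqref{prob} has a unique solution $x^\star$, and for all parameters satisfying Assumption~\ref{asp:alg} and all starting points, $\err(x^k)$ and $\norm{x^k-x^\star}$ converge to zero R-linearly.
\end{corollary}
\begin{proof}
The boundary of a convex set is null. By (F2), all of $\dom S$ except a null set is therefore covered by countably many balls as in Theorem~\ref{thm:main}. Discard also the null sets $\{T=\infty\}$ for these balls and for all integer values of $R$ and $\chi$. For any remaining $w$ and any run, \eqref{eq:linear} and \eqref{eq:rk} hold with finite $T$. Since $w\notin\cZ_q$ for some $q$, the diameter of $S(B(w,r))$ is $O(r)$ as $r\downarrow0$. So $S(w)=\{z^\star\}$, and part~1 of Lemma~\ref{lem:recover} gives $\norm{z^k-z^\star}=O(r_k)$.
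\end{proof}

\begin{remark}
The usual route to a linear rate gives less. An error bound $\dist_M(s^k,\cF)\le\kappa r_k$ yields a time constant of order $\kappa^2$, and Lemma~\ref{lem:volume} with $J=2$ gives $\kappa$ a tail of order $1/t$. That leads to $t^{-1/2}$ in \eqref{eq:tail}, and to an expected last-iterate error of only $O(1/k)$. The gain comes from Lemma~\ref{lem:stall}: the quadratic cost is paid only when two directions degenerate together.
\end{remark}

\begin{remark}
The random $w$ models the data, and errors are measured for \eqref{prob} itself. Theorem~\ref{thm:main} is not a worst-case bound for one prescribed $w$. Proposition~\ref{prop:slow} below shows that no such bound is possible.
\end{remark}

\section{Examples}\label{sec:examples}

Both examples use DUCA with $N=2$, $\rho=1$, $P_A=\frac12\one\one^T$ and $P_H=P_{\tH}=I-P_A$, started from zero. This is the setting DUCA-I of \cite{LWWL25} on a single link. With $\bar y=(y_1+y_2)/2$, the updates \eqref{eq:y} and \eqref{eq:v} for equality constraints become
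\begin{equation}\label{eq:twoagents}
y_i^{k+1}=\bar y^k-v_i^k+h_i(x_i^{k+1})+b/2,\qquad v_i^{k+1}=v_i^k+y_i^{k+1}-\bar y^{k+1}.
\end{equation}

\begin{proposition}[an exceptional set is needed]\label{prop:slow}
For every $\epsilon>0$ there is a problem satisfying Assumptions~\ref{asp:convex}--\ref{asp:alg} on which, for $w=0$ and every $k$, every convex combination of $x^1,\ldots,x^k$ has violation at least $(1+k/\epsilon)^{-1-\epsilon}$.
\end{proposition}
\begin{proof}
Let $\beta=1+1/\epsilon$. Give both agents $X_i=[-2,2]$, $h_i(x)=x$ and $f_i(x)=|x|^{1+1/\beta}/(1+1/\beta)-x$. By symmetry $\bv^k=0$. With $u_k=1-\bar y^k$, \eqref{eq:opt} and \eqref{eq:twoagents} give $x_i^k=u_k^\beta$ and $u_{k-1}=u_k+u_k^\beta$, where $u_0=1$ and $u_k>0$. The mean value theorem gives $u_k^{-1/\epsilon}-u_{k-1}^{-1/\epsilon}\le1/\epsilon$. Hence $x_i^l\ge(1+k/\epsilon)^{-1-\epsilon}$ for $1\le l\le k$.
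\end{proof}

\begin{proposition}[sharpness]\label{prop:sharp}
There is an absolute constant $c_0>0$ such that, for every $\delta\in(0,1/20]$ and integer $k\ge\delta^{-2}$, some problem satisfies the hypotheses of Theorem~\ref{thm:main} with $w_0=0$, $\nu=5$ and absolute constants $L,R,\chi$, and has
\[
\mathbb E\,\viol(x^k)\ge c_0\,\delta^{-2}k^{-3/2}.
\]
On this problem, any random variable $T$ for which \eqref{eq:linear} holds at all iterations has $\mathbb P(T\ge k)\ge c_0\delta^{-2}/k$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The exponent in the $O(1/k)$ guarantee for DUCA and Pro-DUCA is forced only by a null set of problems. Elsewhere the last iterate converges linearly, with a time constant whose tail is of order $\delta^{-2}/t$, and its expected error is of order $\delta^{-2}k^{-3/2}$. Both orders are sharp. We have not optimized the powers of $\nu$ and $\chi$, and we do not know whether the logarithm in \eqref{eq:mean} is necessary.

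\appendices

\section{Proof of Proposition~\ref{prop:ball}}\label{app:ball}

Assumptions~\ref{asp:convex} and \ref{asp:slater} provide a multiplier \cite[Prop.~5.3.5]{Ber09}. Its projection onto $U$ is also one, so $S(0)\neq\emptyset$. As $x$ ranges over a small relative neighborhood of $\tilde x$ in $X$, the sets $G_0(x)+C$ cover a neighborhood of $0$ in $U$. For a multiplier $y\in U$ and $u\in G_0(x)+C$, we have $\ip yu\ge f_0^\star-f_0(x)$, and the right side is bounded below on that neighborhood. So the multipliers in $U$ are bounded. Thus $S(0)$ is nonempty and bounded, and (F2) gives the claim.

\section{Proof of Proposition~\ref{prop:saddle}}\label{app:saddle}

The two properties of $\bsig^k$ follow entrywise from \eqref{eq:y}, because $D$ is diagonal and positive. Substituting $D=A+\rho H$ and \eqref{eq:v} into the definition of $\bsig^k$ gives \eqref{eq:e}. Inclusion \eqref{eq:opt} is the optimality condition of \eqref{eq:x}, by the chain rule and \eqref{eq:y}, as in \cite{LWWL25}.

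By \eqref{eq:opt}, for $x\in X$,
\[
f(x)+\ip{\by^k}{\tg(x)}\ge f(x^k)+\ip{\by^k}{\tg(x^k)}-\alpha\ip{\Delta x^k}{x-x^k}.
\]
By \eqref{eq:v},
\begin{equation}\label{eq:yv}
\ip{\by^k}{\bv}=\rho^{-1}\ip{\Delta\bv^k}{\bv}_{\tH^\dag}\qquad\text{for all }\bv\in V.
\end{equation}
These give the first inequality in \eqref{eq:saddle}. By \eqref{eq:e}, the concave function $\Psi(\pi^k,\cdot)$ has gradient $A\Delta\by^k-\bsig^k$ at $\by^k$. Since $\ip{\bsig^k}{\by-\by^k}\ge0$ on $K^N$, the second inequality follows.

\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

Bounding $\Psi(\pi^l,\by^k)$ from below and from above by \eqref{eq:saddle} gives \eqref{eq:two}. Adding \eqref{eq:two} to its copy with $k$ and $l$ exchanged gives $\ip{\Delta s^k-\Delta s^l}{s^k-s^l}_M\le0$, which is equivalent to \eqref{eq:firm}.

Each $s=(\pi,\one\otimes y)\in\cF$ is a saddle point of $\Psi$ with value $f^\star$. Indeed, $\Psi(\cdot,\one\otimes y)=\cL(\cdot,y)\ge f^\star$, while $\Psi(\pi,\cdot)\le f^\star$ on $K^N$ because $\bv-\tg(x)\in C^N$. So $s$ satisfies \eqref{eq:saddle} with zero increments, and the same argument gives \eqref{eq:fejer}. Taking $l=k+1$ in \eqref{eq:firm} gives
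\begin{equation}\label{eq:curv}
r_{k+1}^2+\norm{\Delta s^{k+1}-\Delta s^k}_M^2\le r_k^2 .
\end{equation}
Also, \eqref{eq:fejer} with $s=s^\star$ gives $\sum_kr_k^2\le R^2$ and $\sqrt\alpha\norm{x^k-x^\star}\le R$.

For $x\in X$ we have $f(x)-f^\star\ge-\ip{y^\star}{G(x)}\ge-L\viol(x)$. Therefore
\[
\err(x)\le f(x)-f^\star+(2L+1)\viol(x)=\max_{\eta\in K,\ \norm\eta\le2L+1}\cL(x,\eta)-f^\star .
\]
For such $\eta$, put $s_\eta=(x^\star,\bv^\star,\one\otimes\eta)$, so that $\norm{s^l-s_\eta}_M\le R_1$ for all $l\ge0$. By \eqref{eq:saddle} and $\Psi((x^\star,\bv^\star),\by^l)\le f^\star$,
\[
\cL(x^l,\eta)-f^\star\le\ip{\Delta s^l}{s_\eta-s^l}_M\le\tfrac12\big(\norm{s^{l-1}-s_\eta}_M^2-\norm{s^l-s_\eta}_M^2\big).
\]
The middle term is at most $R_1r_l$. The sum of the last term over $j<l\le k$ is at most $R_1\norm{s^k-s^j}_M$. Convexity of $\cL(\cdot,\eta)$ now gives \eqref{eq:err}.

\section{Proof of Lemma~\ref{lem:recover}}\label{app:recover}

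In the inequality coordinates, both $\tilde\by^k$ and $\one\otimes\hat y^k$ lie between $0$ and $\by^k$. Hence
\begin{equation}\label{eq:comp}
\ip{\tilde\by^k}{\bsig^k}=\ip{\one\otimes\hat y^k}{\bsig^k}=0,\qquad \ip{\tilde\by^j}{\bsig^k}\ge0\quad\text{for all }j,k\ge1 .
\end{equation}
Also, $\norm{\Xi_k}\le\chi$, and $\tg$ is $\chi$-Lipschitz on $X_0$.

\emph{Part 1.} By \eqref{eq:v}, $\rho\norm{\by^k}_{\tH}^2\le r_k^2$. So the distance of $\by^k$ to the consensus subspace is $\lesssim r_k$, and $\norm{\tilde\by^k}$ is at most $1+\sqrt N$ times this distance. Since $(H-\tH)\by^k=(H-\tH)\tilde\by^k$, \eqref{eq:e} gives $\norm{\be^k}\lesssim r_k$. Moreover,
\begin{equation}\label{eq:sum}
\sum_ie_i^k=G(x^k)+\sum_i\sigma_i^k\in U .
\end{equation}
Put $w^k=w-(\alpha\Delta x^k+\Xi_k^T\tilde\by^k,\ \sum_ie_i^k)$. By \eqref{eq:opt}, $x^k$ minimizes $\cL_{w^k}(\cdot,\hat y^k)$ over $X$. By \eqref{eq:sum} and \eqref{eq:comp}, $G_{w^k}(x^k)=-\sum_i\sigma_i^k$ lies in $-C$ and is orthogonal to $\hat y^k$. So $z^k\in S(w^k)$.

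\emph{Part 2.} In each inequality coordinate, rescale the $N$ nonnegative entries of $\bsig^k$ so that their sum is the corresponding entry of $-G(x)$. If they all vanish, split that entry equally. The result $\bsig\in C^N$ satisfies $\sum_i\sigma_i=-G(x)$ and, by \eqref{eq:sum},
\[
\norm{\bsig-\bsig^k}\le\Big\lVert G(x)+\sum_i\sigma_i^k\Big\rVert\lesssim\norm{x-x^k}+r_k .
\]
The point $\big(x,\ \tg(x)+\bsig,\ \one\otimes(y+(I-\Pi)\hat y^k)\big)$ lies in $\cF$. Since $\bv^k=\tg(x^k)+\bsig^k-\be^k$, its $M$-distance to $s^k$ is $\lesssim\norm{z^k-z}+r_k$.

\emph{Part 3 and boundedness.} The vector $P_A\one$ is the diagonal of $P_A+\rho P_H$, so its entries are positive. Let $\bar y^k$ be the average of the $y_i^k$ with weights proportional to these entries. Then $\norm{\bar y^k-\hat y^k}\le\norm{\tilde\by^k}$. By \eqref{eq:e} and \eqref{eq:sum}, $(\one^TP_A\one)\Delta\bar y^k=\sum_ie_i^k\in U$. So $(I-\Pi)\bar y^k$ is constant, and $\norm{(I-\Pi)(\hat y^l-\hat y^k)}\lesssim r_k$. With part~1, this proves part~3. Finally, $\norm{\bar y^k}\le\norm{\by^k}_A/\sqrt{\one^TP_A\one}$ is bounded by \eqref{eq:fejer}, so $\{z^k\}$ is bounded.

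\emph{Part 4.} For $k<j\le l$, \eqref{eq:yv} and \eqref{eq:comp} give
\[
\rho^{-1}\ip{\Delta\bv^j}{\bv^j-\bv^k}_{\tH^\dag}=\ip{\tilde\by^j}{\bv^j-\bv^k}\le\ip{\tilde\by^j}{\tg(x^j)-\tg(x^k)-\be^j+\be^k}.
\]
Also $\alpha\ip{\Delta x^j}{x^j-x^k}\le\sqrt\alpha\,r_k\norm{x^j-x^k}$. Hence $\ip{\Delta\pi^j}{\pi^j-\pi^k}_M\lesssim r_k(\norm{x^j-x^k}+r_k)$. The sum of the left side over $k<j\le l$ is at least $\frac12\norm{\pi^l-\pi^k}_M^2$.

\section{Proof of Lemma~\ref{lem:stall}}\label{app:stall}

All norms and inner products here are those of $M$. Put $\tau=r_t$. Inequality \eqref{eq:two} implies
\begin{equation}\label{eq:psilip}
|\Psi^k-\Psi^l|\le\sqrt2\,\tau\norm{s^k-s^l}\qquad\text{for }k,l\ge t .
\end{equation}

\emph{Step 1: windows of $q$ steps are nearly straight.} By \eqref{eq:curv},
\[
\sum_{j=t}^{t+2q^2-1}\norm{\Delta s^{j+1}-\Delta s^j}^2\le\tau^2/16 .
\]
Split the indices $t+q^2+1,\ldots,t+2q^2$ into $q$ consecutive windows of length $q$. In one window, the terms with both $j$ and $j+1$ inside it sum to at most $\tau^2/(16q)$. For any $i,j$ in that window, the Cauchy--Schwarz inequality gives $\norm{\Delta s^i-\Delta s^j}^2\le\tau^2/16$, and so $\ip{\Delta s^i}{\Delta s^j}\ge\frac{29}{32}\tau^2$. Sum this over $i$ and $j$. By \eqref{eq:firm}, $\norm{s^{k+q}-s^k}$ is nonincreasing in $k$, so the bound passes to all earlier windows:
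\[
\norm{\pi^{k+q}-\pi^k}^2+\norm{\by^{k+q}-\by^k}^2\ge\tfrac{29}{32}q^2\tau^2\qquad\text{for }t\le k\le t+q^2 .
\]

\emph{Step 2: if (ii) fails, one component dominates throughout.} For each such $k$, one of the two displacements is then at most $q\tau/2$. The other is at least $\sqrt{21/32}\,q\tau>0.8\,q\tau$. Each displacement changes by at most $2\tau<0.3\,q\tau$ when $k$ increases by one. So the same component is the large one for all these $k$. Apply the Cauchy--Schwarz inequality to each of the $q$ windows that partition $t+1,\ldots,t+q^2$. Over these indices, the squared increments of the large component sum to at least $\frac{21}{32}q^2\tau^2$. Those of the other component therefore sum to at most $\frac{11}{32}q^2\tau^2$.

\emph{Step 3: dominance forces drift.} For consecutive indices, \eqref{eq:two} reads
\[
\Psi^j-\Psi^{j-1}\le-\norm{\Delta\pi^j}^2+\ip{\Delta\by^{j-1}}{\Delta\by^j},\qquad
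\Psi^{j-1}-\Psi^j\le-\norm{\Delta\by^j}^2+\ip{\Delta\pi^{j-1}}{\Delta\pi^j}.
\]
These are discrete forms of the classical energy identity for saddle flows. Sum the first over $t<j\le t+q^2$ if $\pi$ dominates, and the second if $\by$ does. Using $\ip{a}{a'}\le(\norm a^2+\norm{a'}^2)/2$, we obtain
\[
|\Psi^{t+q^2}-\Psi^t|\ge\tfrac5{16}q^2\tau^2-\tfrac12\tau^2\ge0.3\,q^2\tau^2 .
\]
With \eqref{eq:psilip}, this gives (i).

\section{Proof of Lemma~\ref{lem:geometry}}\label{app:geometry}

Let the run $q$-stall at time $t$, and put $\tau=r_t$. Since $\sum_kr_k^2\le R^2$, we have $q\tau\le R$. We take $q$ larger than a suitable absolute power of $\chi$ and treat the two cases of Lemma~\ref{lem:stall}.

\emph{Case (i).} By \eqref{eq:fejer} and part~2 of Lemma~\ref{lem:recover},
\[
q^2\tau/5\le2\dist_M(s^t,\cF)\lesssim\norm{z^t-z^\star}+\tau .
\]
So $q^2\tau\lesssim\norm{z^t-z^\star}$. By part~1, both points lie in $S(B(w,r))$ with $r=\chi^{O(1)}\tau$. This is (a).

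\emph{Case (ii), Step 1: a square of approximate saddle points.} Let $k$ be as in (ii). By parts~3 and 4 of Lemma~\ref{lem:recover}, there are $a=q\tau/\chi^{O(1)}\le q\tau/2$ and $l\in[k,k+q]$ with
\[
\norm{x^l-x^k}\ge a,\qquad\norm{\Pi\hat y^{k+q}-\Pi\hat y^k}\ge a .
\]
Let $Q$ be the product of the initial pieces of length $a$ of the segments $[x^k,x^l]$ and $[\Pi\hat y^k,\Pi\hat y^{k+q}]$. It is a square of side $a$ in $X\times(K\cap U)$. We claim that, for some $\Gamma_1=\chi^{O(1)}$,
\begin{equation}\label{eq:gap}
\cL(x',\eta)-\cL(x,\eta')\le\Gamma_1a\tau
\end{equation}
whenever $(x',\eta')\in Q$ and $(x,\eta)\in X\times(K\cap U)$ are within distance $a$ of each other.

For such points, $\norm{x-x^k}$ and $\norm{\eta-\Pi\hat y^k}$ are at most $2a\le q\tau\le R$. In particular $x\in X_0$. Let $k\le j\le k+q$. Then $\norm{s^j-s^k}_M\le q\tau$, and $|\Psi^j-\Psi^k|\le\sqrt2q\tau^2$ by \eqref{eq:psilip}.

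Apply the second inequality of \eqref{eq:saddle} at iterate $j$ with $\by=\one\otimes(\eta+(I-\Pi)\hat y^k)$. Since $\norm{\by-\by^j}_A\lesssim q\tau$, we get
\begin{equation}\label{eq:up}
\cL(x^j,\eta)-\Psi^k\lesssim q\tau^2 .
\end{equation}
The first inequality of \eqref{eq:saddle} with $\pi=(x,\bv^k)$ gives $\Psi^k-\Psi(\pi,\by^j)\lesssim q\tau^2$. By \eqref{eq:comp},
\[
\Psi(\pi,\by^j)-\cL(x,\hat y^j)\le\ip{\tilde\by^j}{\tg(x)-\bv^k}\le\ip{\tilde\by^j}{\tg(x)-\tg(x^k)+\be^k}\lesssim q\tau^2 .
\]
Hence
\begin{equation}\label{eq:down}
\Psi^k-\cL(x,\Pi\hat y^j)\lesssim q\tau^2 .
\end{equation}
By convexity, \eqref{eq:up} holds with $x'$ in place of $x^j$. By linearity, \eqref{eq:down} holds with $\eta'$ in place of $\Pi\hat y^j$. Their sum is \eqref{eq:gap}, since $q\tau\lesssim a$.

\emph{Step 2: nearby exact saddle points.} For $\zeta=(x',\eta')\in Q$ and $u>0$, apply (F3) to the operator $S^{-1}-w$. This gives the point $z_u(\zeta)=(x,\eta)$ with
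\[
z_u(\zeta)\in S\big(w+(\zeta-z_u(\zeta))/u\big).
\]
Its saddle inequality, tested at $\zeta$, reads
\[
\norm{\zeta-z_u(\zeta)}^2/u\le\cL(x',\eta)-\cL(x,\eta').
\]
Let $u\le u_0:=a/(16\Gamma_1\tau)$. By \eqref{eq:gap}, the distance $\norm{\zeta-z_u(\zeta)}$ cannot lie in $(a/4,a]$. It is continuous in $u$ and tends to $0$ as $u\downarrow0$, so it is at most $a/4$. Thus $z:=z_{u_0}$ is a continuous map from $Q$ into $S(B(w,r))$, with $r=4\Gamma_1\tau$, that moves no point by more than $a/4$.

\emph{Step 3: the image covers a square.} Let $P$ be the orthogonal projection onto the affine plane of $Q$. Let $\zeta_0$ lie in the concentric square of side $a/2$. The continuous map $\zeta\mapsto\zeta_0+\zeta-Pz(\zeta)$ sends $Q$ into itself. At a fixed point, which exists by Brouwer's theorem, $Pz(\zeta)=\zeta_0$. So $P(S(B(w,r)))$ contains a square of side $a/2$, and $qr\lesssim a/2$. This is (b).

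In both cases $r\lesssim\tau\le R/q$, so a sufficiently large absolute power of $\chi$ serves as $\Gamma$.

\section{Proof of Lemma~\ref{lem:volume}}\label{app:volume}

We use the theorem of Stein and Str\"omberg \cite{StS83}: there is an absolute constant $C_1$ such that, for every finite Borel measure $\mu\ge0$ on $\R^\nu$ and every $u>0$,
\begin{equation}\label{eq:SS}
\Big|\Big\{w:\ \sup_{\varrho>0}\frac{\mu(B(w,\varrho))}{|B(w,\varrho)|}>u\Big\}\Big|\le\frac{C_1\nu\,\mu(\R^\nu)}u .
\end{equation}
It is stated there for integrable functions and extends to measures by mollification and Fatou's lemma. The set on the left is open.

Put $t=8\nu/\Lambda$, $\Phi=(I+tS)^{-1}$ and $\Omega=B(w_0,(1+1/\nu)\delta)\subseteq\dom S$. For a Borel set $E\subseteq\Omega$, the nonexpansive map $\Phi$ sends $\Phi^{-1}(E)$ onto $E$, so $|\Phi^{-1}(E)|\ge|E|$. Hence
\[
\mu(E):=|\Phi^{-1}(E\cap\Omega)|-|E\cap\Omega|
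\]
is a nonnegative measure. The set $\Phi^{-1}(\Omega)$ lies in $B(w_0,(1+1/\nu)\delta+tL)$, and $tL/\delta=\Lambda_0/(\nu\Lambda)\le1/\nu$. Therefore
\[
\frac{\mu(\R^\nu)}{|B(w_0,\delta)|}\le\Big(1+\frac1\nu+\frac{\Lambda_0}{\nu\Lambda}\Big)^\nu-\Big(1+\frac1\nu\Big)^\nu\le\frac{e^2\Lambda_0}\Lambda .
\]

Now let $w$ and $r$ be as in the lemma, with points $z_j\in S(w_j)$ and $\norm{w_j-w}\le r$ for $j=1,\ldots,J$. These points have norm at most $L$, so $\Lambda r\le2L$. With $\varrho=4\nu r$, this gives $\varrho\le\delta/\nu$ and $B(w,\varrho)\subseteq\Omega$.

The points $\zeta_j=w_j+tz_j$ satisfy $\Phi(\zeta_j)=w_j$. By monotonicity, $\norm{\zeta_i-\zeta_j}\ge t\norm{z_i-z_j}\ge2\varrho$ for $i\ne j$. So the $J$ balls $B(\zeta_j,\varrho-r)$ are disjoint, and $\Phi$ maps each of them into $B(w,\varrho)$. Consequently,
\[
\frac{\mu(B(w,\varrho))}{|B(w,\varrho)|}\ge J\Big(1-\frac1{4\nu}\Big)^\nu-1\ge\frac{3J}4-1\ge\frac J4 .
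\]
Inequality \eqref{eq:SS} with $u=J/5$ proves the lemma.

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Let $\theta=k^{-1/2}\le\delta$, $\beta_1=(\cos\theta,\sin\theta)$ and $\beta_2=(-\cos\theta,\sin\theta)$. There are two equality constraints and three scalar variables in $[-1,1]$. Agent~1 holds $x_1$, with $f_1=0$ and $h_1=x_1\beta_1$. Agent~2 holds $(x_2,x_3)$, with $f_2=|x_3|$ and $h_2=x_2\beta_2+(0,x_3)$.

The set $G_0(X)$ contains the unit disc. So for $\norm w\le1/10$ a saddle point exists, and its multiplier satisfies $0.9\norm{y}\le\max_Xf_w-\min_Xf_w\le1.35$. Hence we may take $L=3$ and absolute constants $R$ and $\chi$.

Consider the point with $x_3^\star=0$, $x_1^\star\beta_1+x_2^\star\beta_2=-b$ and $\ip{\beta_i}{y^\star}=c_i$ for $i=1,2$. Explicitly,
\[
y^\star=\Big(\frac{c_1-c_2}{2\cos\theta},\ \frac{c_1+c_2}{2\sin\theta}\Big),\qquad
v_1^\star=-v_2^\star=-\tfrac12\,(b_2\cot\theta,\ b_1\tan\theta).
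\]
Let $\omega^\star=(v_1^\star)_1+\mathrm i\,(y^\star)_2\in\mathbb C$, and restrict to the event $0<|\omega^\star|\le1/10$. On it, $|x_1^\star|$, $|x_2^\star|$ and $|(y^\star)_2-c_3|$ are at most $1/5$, so $(x^\star,y^\star)\in S(w)$.

Put $\xi_i^l=(\bar y^l-y^\star)-(v_i^l-v_i^\star)$. For the chosen parameters, $\norm{(\xi_1^l,\xi_2^l)}=\norm{s^l-s^\star}_M$. This is at most $1/5$ for $l=0$, and hence for all $l$ by \eqref{eq:fejer}. The subproblems \eqref{eq:x} are strictly convex, and their optimality conditions hold at
\[
x_3^{l+1}=0,\qquad x_i^{l+1}=x_i^\star-\ip{\beta_i}{\xi_i^l},\qquad y_i^{l+1}=y^\star+(I-\beta_i\beta_i^T)\xi_i^l\qquad(i=1,2),
\]
because $|x_i^{l+1}|<1$ and $|(y_2^{l+1})_2-c_3|<1$. Let $\omega^l=(v_1^l)_1+\mathrm i\,(\bar y^l)_2-\omega^\star$. The display gives
\[
x_1^{l+1}+x_2^{l+1}-x_1^\star-x_2^\star=2\operatorname{Re}(e^{\mathrm i\theta}\omega^l),
\]
and \eqref{eq:twoagents} then gives $\omega^{l+1}=\cos\theta\,e^{\mathrm i\theta}\omega^l$, with $\omega^0=-\omega^\star$. The second entry of $G_w(x^l)$ equals $2\tan\theta\operatorname{Re}\omega^l$. Hence, for $l\ge1$,
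\begin{equation}\label{eq:spiral}
\viol(x^l)\ge2\theta\,(\cos\theta)^l\,|\operatorname{Re}(e^{\mathrm il\theta}\omega^\star)| .
\end{equation}

The pair $(b_2,(c_1+c_2)/\sqrt2)$ is an orthogonal projection of $w$. Its density on the disc of radius $\delta/2$ is at least an absolute constant times $\delta^{-2}$. Since $\theta\le\delta$, the density of $\omega^\star$ on the disc of radius $1/10$ is then at least an absolute constant times $\theta^2/\delta^2$. Integrate \eqref{eq:spiral} over this disc with $l=k$, and use $(\cos\theta)^k\ge1/2$. This gives $\mathbb E\viol(x^k)\ge c_0\theta^3/\delta^2$, which is the first claim.

Finally, $|\operatorname{Re}(e^{\mathrm il\theta}\omega^\star)|\ge|\omega^\star|/2$ for infinitely many $l$. So \eqref{eq:linear} and \eqref{eq:spiral} force $1/T\le-\ln\cos\theta\le\theta^2=1/k$ on the event. Its probability is at least $c_0\theta^2/\delta^2$, which is the second claim.

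\end{document}
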